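# SIZE OF LINEAR AND SEMIDEFINITE PROGRAMMING APPROXIMATIONS OF DETERMINISTIC LONG RUN AVERAGE PROBLEMS OF OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long run average optimal control problem can be written as a linear programming problem (LPP) over occupational measures, which in computations is replaced by a finite-dimensional linear or semidefinite program. We ask how large this program must be. Its feasible set may depend in any way on the system and on the accuracy $\varepsilon$, while the cost enters only the objective, and does so affinely. For every $m\ge3$ we construct one locally controllable $C^\infty$ system in $\mathbb R^m$, with finitely many control values, for which accuracy $\varepsilon$ on a ball of $C^s$ costs requires $\varepsilon^{-(m-2)+o(1)}$ linear inequalities, or a matrix inequality of order $\varepsilon^{-(m-2)/4+o(1)}$, however large $s$ is. If the control is switched off, no size polynomial in $1/\varepsilon$ suffices. These bounds use no complexity-theoretic hypothesis. Conversely, for locally controllable Lipschitz problems with finitely many control values on a convex body, we give an LPP with $\varepsilon^{-m}$ inequalities and compute an approximate dual solution in $\varepsilon^{-m-2}$ operations, both up to logarithmic factors.

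**Key words.** long run average optimal control, occupational measures, linear programming, semidefinite programming, duality, extended formulations

**AMS subject classifications.** 49M25, 49M29, 90C05, 90C22, 68Q17

## 1. Introduction

Occupational measures turn long run average problems of optimal control into infinite-dimensional (I-D) LPPs (see [2], [7], [9] and references therein). Finite-dimensional (F-D) linear approximations of such problems have been studied in [7], [9] and, for Markov decision processes, in [17]. Semidefinite approximations of related problems appear in [15], [21], and the dual problem was used in [10] to compute effective Hamiltonians.

Our starting point is the paper of Finlay, Gaitsgory, and Lebedev [7]. It proves convergence of F-D LPPs, and of their duals, defined by finitely many test functions and a grid. In its smooth planar example, test functions of low degree already give very accurate values. The authors identify memory requirements in higher dimensions as the weakness of the method, and they leave open how it compares with other discretizations [7, section 7].

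This raises a basic question. Can a better choice of test functions and grid, or an entirely different program, avoid a size of the order $\varepsilon^{-cm}$ when the data are smooth? For Lipschitz data one does not expect this, since about $\varepsilon^{-m}$ numbers are needed just to describe the cost. Lower bounds of that kind were proved for discounted stochastic problems by Chow and Tsitsiklis [5]. A $C^s$ cost, however, is described by about $\varepsilon^{-m/s}$ numbers. Semidefinite programs do exploit smoothness in static minimization with nondegenerate minima [19], and the idea has been carried over to optimal control under regularity assumptions on the solution [1].

We show that for long run average problems the answer is negative. For one fixed locally controllable $C^\infty$ system in dimension $m\ge3$, every LPP whose feasible set does not depend on the cost needs $\varepsilon^{-(m-2)+o(1)}$ inequalities, even for arbitrarily smooth costs. Every semidefinite program of the same kind needs matrices of order $\varepsilon^{-(m-2)/4+o(1)}$. We are not aware of an earlier lower bound that covers all such approximations.

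We also show that a variant of the LPP of [7] has size $\varepsilon^{-m}$, up to logarithms, for locally controllable Lipschitz problems with a finite control set and a convex state constraint. For comparison, the classical error estimates for monotone grid schemes are of order $1/2$ in the grid step [6], [3], which corresponds to $\varepsilon^{-2m}$ nodes. Thus, in this class, the best exponent for LPPs lies between $m-2$ and $m$ for every degree of smoothness.

The lower bounds combine two lines of work. One is the theory of extended formulations [22], [8], [11]. From it we adapt an entropy argument of Chan, Lee, Raghavendra, and Steurer [4] and quote a theorem of Lee, Raghavendra, and Steurer [16]. Polytopes of small dimension with almost maximal extension complexity were first found, by another method, in [14]. The other line is Moore's realization of stack operations by smooth flows [18]. Our main step is to embed hard polytopes in the set of occupational measures of a smooth system. The embedding uses all but two state variables as storage, at resolution close to $\varepsilon$, and it withstands the action of the control.

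Sections 2 and 3 are preliminary. The former recalls the limit LPP, and the latter defines F-D formulations and relates their size to matrix factorizations. Section 4 contains the lower bounds (Theorem 4.1). Section 5 introduces an LPP of nearly minimal size and its dual (Theorem 5.1 and Corollary 5.2) and estimates the cost of computing a dual solution (Theorem 5.3). The longer proofs are deferred to sections 6, 7, and 8.

## 2. Preliminaries I: Limit linear programming problem and its dual

We consider the system
$$\dot y(t)=f(u(t),y(t)),\qquad u(t)\in U,\quad y(t)\in Y. \tag{2.1}$$
Here $U$ is a compact metric space, $Y\subset\mathbb R^m$ is compact, and $f$ is continuous and Lipschitz in $y$. Let $W$ be the set of probability measures $\gamma$ on $U\times Y$ such that $\int\phi'(y)^Tf(u,y)\,d\gamma=0$ for all $\phi\in C^1$. For a continuous cost $g$, put
$$G_*(g)\overset{\rm def}=\min_{\gamma\in W}\int g\,d\gamma,\qquad H(p,y)\overset{\rm def}=\min_{u\in U}\{g(u,y)+p^Tf(u,y)\}. \tag{2.2}$$
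The occupational measure of a periodic solution of (2.1) belongs to $W$. Hence $G_*(g)$ is at most the average cost of any periodic regime.

We use two facts from [7], valid when $W\ne\emptyset$. First, some relaxed solution of (2.1) on $[0,\infty)$, that is, a solution with a measure-valued control, has long run average cost $G_*(g)$ [7, Corollary 3.4]. Second [7, Theorem 4.1],
$$G_*(g)=\sup_{\psi\in C^1}\ \min_{y\in Y}H(\psi'(y),y). \tag{2.3}$$

Let $\bar B$ be the closed Euclidean unit ball. We call the system *locally controllable* if, for some $\rho>0$,
$$\rho\bar B\subset{\rm co}\,f(U,y)\qquad\forall y\in Y. \tag{2.4}$$

## 3. Preliminaries II: Finite-dimensional formulations

Fix the system (2.1) and a convex set $\mathcal G$ of costs.

**Definition 3.1.** A *formulation* consists of a nonempty set $P$ in a Euclidean space and an objective $c(\xi,g)$ that is affine in $\xi$ and affine in $g\in\mathcal G$.

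- It is *linear of size $r$* if $P$ is defined by linear equations and $r$ nonstrict linear inequalities.
- It is *semidefinite of size $r$* if $P$ is defined by linear equations and a condition $S(\xi)\succeq0$, where $S$ is an affine map into the symmetric $r\times r$ matrices.
- It is *$\varepsilon$-accurate on $\mathcal G$* if
$$\Big|\inf_{\xi\in P}c(\xi,g)-G_*(g)\Big|\le\varepsilon\qquad\forall g\in\mathcal G. \tag{3.1}$$

Variables and equations are not counted. The work needed to construct $P$ and $c$ from the system is not counted either.

The problem (6.3) of [7], with any test functions and any grid, is a linear formulation whose size is the number of grid points. The LPP of a Markov chain or semi-Lagrangian approximation with finitely many states and actions is also a linear formulation. Moment relaxations, combined with any linear rule for approximating $g$ by a polynomial, are semidefinite formulations. Some independence of $P$ from the cost is indispensable, since for a single cost one could take $P$ to be an optimal measure.

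For a nonnegative matrix $M$, let ${\rm rk}_+M$ be the least $r$ such that $M(x,b)=\sum_{l=1}^rA_l(x)B_l(b)$ with $A_l,B_l\ge0$. Let ${\rm rk}_{\rm psd}M$ be the least $r$ such that $M(x,b)={\rm tr}(A(x)B(b))$ with positive semidefinite $r\times r$ matrices. Both ranks are subadditive, and ${\rm rk}_{\rm psd}\le{\rm rk}_+$. The next lemma is a standard part of the factorization theorems of [22], [8], [11].

**Lemma 3.2.** *Let $\xi_x$ be finitely many points of $P$, and let $a_b$ be finitely many affine functions that are nonnegative on $P$. If $P$ is linear (respectively, semidefinite) of size $r$, then the matrix $(a_b(\xi_x))$ has ${\rm rk}_+\le r+1$ (respectively, ${\rm rk}_{\rm psd}\le r+1$).*

*Proof.* In the linear case, Farkas' lemma represents $a_b$ on $P$ as a nonnegative combination of the constant $1$ and the $r$ slacks.

In the semidefinite case, take $\xi_0$ in the relative interior of $P$. For all $\xi$ in the affine hull of $P$, the matrix $S(\xi)$ vanishes on $\ker S(\xi_0)$. After restriction to this hull and to the range of $S(\xi_0)$, Slater's condition holds. Conic duality then gives $a_b(\xi)=\lambda_b+{\rm tr}(\Lambda_bS(\xi))$ on $P$, with $\lambda_b\ge0$ and $\Lambda_b\succeq0$. $\square$

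Write $[q]=\{1,\dots,q\}$. For a function $F$ on $\{0,1\}^k$, define the matrix
$$M_q^F(x,b)\overset{\rm def}=F(b_{x_1},\dots,b_{x_k}),\qquad x\in[q]^k,\quad b\in\{0,1\}^q. \tag{3.2}$$

**Lemma 3.3.** *For each $k\ge3$ there are quadratic polynomials $F_1,F_2$, strictly positive on $\{0,1\}^k$, and a number $q_0(k)$ such that, for $q\ge q_0(k)$,*
$${\rm rk}_+M_q^{F_1}\ge q^{k-1},\qquad {\rm rk}_{\rm psd}M_q^{F_2}\ge q^{k/4-1}.$$

The proof is in section 6.

## 4. Lower bounds on the size

Consider the system
$$\dot y=X(y)+u,\qquad u\in U_\nu,\quad y\in Y, \tag{4.1}$$
with one of the control sets
$$U_0=\{0\},\qquad U_1=\{0,\pm e_1,\dots,\pm e_m\},\qquad U_2=\bar B.$$
For an integer $s\ge1$, let
$$\mathcal G_s\overset{\rm def}=\{\,|u|^2+V(y):\ V\in C^\infty(\mathbb R^m),\ \|V\|_{C^s}\le1\,\}.$$
Denote by $r_{\rm lin}(\varepsilon)$ and $r_{\rm sd}(\varepsilon)$ the least sizes of linear and semidefinite formulations that are $\varepsilon$-accurate on $\mathcal G_s$.

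**Theorem 4.1.** *Let $m\ge3$, and let $Y\subset\mathbb R^m$ be compact with nonempty interior. There is a $C^\infty$ vector field $X$, supported in the interior of $Y$ and satisfying $|X|\le1/(2m)$, such that the following statements hold for every $s\ge1$.*

(i) *For the control sets $U_\nu$ with $\nu=1,2$, the system (4.1) is locally controllable, and*
$$\liminf_{\varepsilon\to0}\frac{\log r_{\rm lin}(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{m-2}{\nu},\qquad \liminf_{\varepsilon\to0}\frac{\log r_{\rm sd}(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{m-2}{4\nu}. \tag{4.2}$$

(ii) *For the control set $U_0$, both quotients in (4.2) tend to infinity.*

The proof is in section 6.

The case $\nu=2$ shows that an exponent proportional to $m$ persists for a convex control set and a strongly convex control cost. Statement (ii) concerns extremal time averages of an ordinary differential equation, the problem treated in [21]. Already for one smooth flow in $\mathbb R^3$, this problem has no linear or semidefinite formulations of polynomial size.

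We now state the property of $X$ on which the theorem rests. Let $\ell=\ell(n)\ge3$ be a nondecreasing sequence of integers that tends to infinity. Suppressing the index $n$, put
$$q=2^n,\qquad k=(m-2)\ell,\qquad \tau=q^{-\sqrt\ell},\qquad \eta=(16q)^{-\ell-\sqrt\ell}. \tag{4.3}$$
Let $I$ be the set of quadruples $\iota=(i,i',v,v')$ with $1\le i\le i'\le k$ and $v,v'\in[q]$. Thus $|I|\le k^2q^2$. For $x\in\mathbb Z^k$, define $\chi(x)\in\{0,1\}^I$ by
$$\chi_\iota(x)=1\iff x_i=v\ \text{ and }\ x_{i'}=v'.$$
A family of smooth functions depending on $n$ will be called *tame* if, for each $s$, their $C^s$ norms are at most $q^{C(s)}$, with $C(s)$ independent of $n$.

**Proposition 4.2.** *Let $m$ and $Y$ be as in Theorem 4.1, and let $\ell(n)$ grow sufficiently slowly. There are a $C^\infty$ field $X$, supported in the interior of $Y$ with $|X|\le1/(2m)$, and a constant $C_0$ with the following property. For all large $n$ there are an integer $1\le J\le n$ and tame functions $\Pi:\mathbb R^m\to[0,1]$ and $h_\iota:\mathbb R^m\to[0,C_0n]$, $\iota\in I$, such that:*

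(a) *For every $x\in[q]^k$, the equation $\dot y=\tau^{-1}X(y)$ has a $J$-periodic solution in $Y$ on which $\Pi=0$ and on which the mean of $h=(h_\iota)$ equals $\chi(x)$.*

(b) *Suppose that $\dot y=\tau^{-1}X(y)+w(t)$ on $[-1,J+1]$ and that*
$$\int_{-1}^{J+1}|w|\,dt\le\eta,\qquad \int_{-1}^{J+1}\Pi(y)\,dt\le q^{-C_0}. \tag{4.4}$$
*Then, for some $x\in\mathbb Z^k$,*
$$\Big|\frac1J\int_0^Jh_\iota(y)\,dt-\chi_\iota(x)\Big|\le q^{-4}\qquad\forall\iota\in I. \tag{4.5}$$

The proof is in section 7. The proposition provides $q^k=\eta^{-(m-2)+o(1)}$ periodic regimes, each of which stores a word $x$. Smooth costs can read every pair of letters of the word, and a perturbation of total size $\eta$ cannot make these readings inconsistent.

## 5. An approximating problem of nearly minimal size and its dual

In this section $U$ is finite, $Y$ is a convex body, and $W\ne\emptyset$. After a translation and a dilation, $r_0\bar B\subset Y\subset\bar B$ for some $r_0>0$. Let $f$ and $g$ be bounded by $L$ and $L$-Lipschitz in $y$ on $U\times Y$. We write $G_*=G_*(g)$.

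**Assumption 1.** The supremum in (2.3) does not change if it is restricted to functions with $|\psi'|\le R$ on $Y$.

Local controllability implies this assumption with $R=2L/\rho$. Indeed, $\psi=0$ gives a value of at least $-L$ in (2.3), while (2.4) gives $H(p,y)\le L-\rho|p|$.

Let $N$ be a large power of two, and regard $Y$ as a subset of the torus $(\mathbb R/2\pi\mathbb Z)^m$. Let $\mathcal Z_N$ be the uniform grid on the torus with $4N$ points in each direction, and put $Y_N=Y\cap\mathcal Z_N$. Let $T_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable. Consider the LPP
$$G^N\overset{\rm def}=\min\Big\{\sum_{U\times Y_N}g(u,y)\gamma_{u,y}+R\sum_{z\in\mathcal Z_N}\sum_{i=1}^m(\xi^+_{z,i}+\xi^-_{z,i})\Big\} \tag{5.1}$$
over $\gamma,\xi^+,\xi^-\ge0$ such that $\sum\gamma_{u,y}=1$ and
$$\sum_{U\times Y_N}\phi'(y)^Tf(u,y)\gamma_{u,y}+\sum_{z\in\mathcal Z_N}\phi'(z)^T(\xi_z^+-\xi_z^-)=0\qquad\forall\phi\in T_N.$$
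This is the problem (6.3) of [7] with trigonometric test functions, a grid step tied to their degree, and penalized slack variables. It is feasible and bounded. By F-D duality,
$$G^N=\max\Big\{\min_{y\in Y_N}H(\psi'(y),y):\ \psi\in T_N,\ \ |\psi'|_\infty\le R\ \text{on }\mathcal Z_N\Big\}. \tag{5.2}$$

**Theorem 5.1.** *Under the conditions of this section and Assumption 1, there are $C$ and $N_0$, depending only on $m,L,R,r_0$, such that*
$$|G^N-G_*|\le C\,\frac{\log N}{N}\qquad\text{for }N\ge N_0.$$
*Hence, on any convex set of costs with common constants $L$ and $R$, the problem (5.1) gives $\varepsilon$-accurate linear formulations of size $O\big(|U|\,(\varepsilon^{-1}\log\varepsilon^{-1})^m\big)$.*

The proof is in section 8.

**Corollary 5.2.** *Let $m\ge3$, $Y=\bar B$, and $U=U_1$, and let $X$ be as in Theorem 4.1. Then, for every $s\ge1$,*
$$\varepsilon^{-(m-2)+o(1)}\le r_{\rm lin}(\varepsilon)\le\varepsilon^{-m-o(1)}.$$

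*Proof.* The system is locally controllable, so $L$ and $R$ can be chosen uniformly on $\mathcal G_s$. Apply Theorems 4.1 and 5.1. $\square$

The constraint matrix of (5.1) is dense, but there is no need to store it. In the next theorem an operation is an arithmetic operation, a comparison, or an evaluation of $f$, $g$, or an elementary function. The symbol $\widetilde O$ hides powers of $\log(|U|/\varepsilon)$ and constants depending on $m,L,R,r_0$.

**Theorem 5.3.** *Under the conditions of Theorem 5.1, one can compute a number $\mu$ and the coefficients of a finite trigonometric sum $\tilde\psi$ such that*
$$|\mu-G_*|\le\varepsilon,\qquad \min_{y\in Y}H(\tilde\psi'(y),y)\ge G_*-\varepsilon,$$
*using $\widetilde O(|U|\varepsilon^{-m-2})$ operations and $\widetilde O(|U|\varepsilon^{-m})$ memory.*

The proof is in section 8. The function $\tilde\psi$ is an approximate dual solution in the sense of [7, (4.18)].

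**Remark 5.4.** We do not determine the exact exponent within $[m-2,m]$, and we do not claim that the semidefinite exponents are sharp. Theorem 4.1 is a worst-case statement about formulations. It does not bound the running time of methods that adapt their constraints to a given cost.

## 6. Proofs for sections 3 and 4

**Proof of Lemma 3.3.** *The linear bound.* The argument is a variant of the junta approximation in [4]. Take
$$F_1(z)=\Big(\sum_iz_i-1\Big)^2+\frac1{2k},$$
so that $0<F_1\le k^2$ on the cube. Let $\mathbb E$ denote the mean over uniformly distributed $b\in\{0,1\}^q$. Suppose that
$$M_q^{F_1}(x,b)=\sum_{l=1}^rA_l(x)B_l(b),\qquad A_l,B_l\ge0,\qquad r\le q^{k-1}.$$
We may assume that $\mathbb EB_l=1$. Then $\sum_lA_l(x)\le k^2$. Call $l$ *peaked* if $\max B_l>q^k$. For a peaked $l$ we have $A_l(x)\le k^2q^{-k}$, and so
$$\sum_{l\text{ peaked}}A_l(x)\le k^2/q\qquad\forall x. \tag{6.1}$$

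Define $\delta>0$ by $k^2\sqrt{2\delta}=2^{-k-2}$. Fix an index $l$ that is not peaked, and let $b$ have density $B_l$. For $S\subset[q]$, let $\mathcal D(S)$ be the relative entropy of the law of $b_S$ with respect to the uniform law. Then $0\le\mathcal D(S)\le k\ln q$.

Starting from the empty set, keep adding sets of at most $k$ elements as long as one of them increases $\mathcal D$ by more than $\delta$. The process ends with a set $S_l$ such that $|S_l|\le k^2\delta^{-1}\ln q$ and
$$\mathcal D(S_l\cup T)-\mathcal D(S_l)\le\delta\qquad\text{if }|T|\le k,\ T\cap S_l=\emptyset.$$
The left-hand side is the relative entropy of the law of $(b_{S_l},b_T)$ with respect to the product of the law of $b_{S_l}$ and the uniform law on $\{0,1\}^T$. By Pinsker's inequality, the $L^1$ distance between these two laws is at most $\sqrt{2\delta}$.

The sets $S_l^k$ together contain $O(q^{k-1}\ln^kq)$ points. For large $q$, therefore, some $x\in[q]^k$ with distinct entries belongs to none of them. Fix this $x$. Let $\zeta(b)$ equal $1$ if $\sum_ib_{x_i}=0$, equal $-1$ if $\sum_ib_{x_i}=1$, and equal $0$ otherwise.

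Suppose that $l$ is not peaked. Then $T=\{x_1,\dots,x_k\}\setminus S_l$ is nonempty. Flipping one fixed coordinate in $T$ preserves the product law above and maps $\{\zeta=1\}$ into $\{\zeta=-1\}$. So $\zeta$ has nonpositive mean under that law, and $\mathbb E(B_l\zeta)\le\sqrt{2\delta}$. Together with (6.1), this gives
$$2^{-k-1}\le2^{-k}\Big(1+\frac1{2k}-\frac12\Big)=\mathbb E\big(M_q^{F_1}(x,\cdot)\,\zeta\big)\le2^{-k-2}+\frac{k^2}q.$$
This is impossible for large $q$.

*The semidefinite bound.* For $F:\{0,1\}^j\to[0,\infty)$, let $\deg_{\rm sos}F$ be the least even $D$ such that $F$ coincides on the cube with a sum of squares of polynomials of degree at most $D/2$. We quote two results.

- If $\deg_{\rm sos}F=D+2$, then for $q\ge2j$ the submatrix of $M_q^F$ with rows $x_1<\dots<x_j$ has ${\rm rk}_{\rm psd}\ge c_F(q/\log q)^{D/4}$, where $c_F>0$ depends only on $F$ [16, Theorem 1.8].
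- For odd $j\ge3$, the function $(\sum_{i\le j}z_i-j/2)^2-1/4$, which is nonnegative on the cube, has $\deg_{\rm sos}\ge j+1$ (Grigoriev [12]; see also [16]).

Let $j$ be the largest odd integer not exceeding $k$. The sums of squares of a given degree form a closed cone of functions on the cube. Hence we can add a small positive constant to Grigoriev's function and keep $\deg_{\rm sos}\ge j+1$. Let $F_2$ be the result, regarded as a function of $k$ variables. The first quoted result gives the claim, because $(j-1)/4>k/4-1$. $\square$

**Proof of Theorem 4.1.** On the cube, each polynomial $F\in\{F_1,F_2\}$ can be written as
$$F(z)=F(0)+\sum_{i\le i'}F_{ii'}z_iz_{i'}.$$
Choose $\ell(n)\to\infty$ with $\ell(n+1)\le\ell(n)+1$. Let it grow so slowly that Proposition 4.2 applies and that, for large $n$, the numbers $k$, $q_0(k)$, $|F_{ii'}|$, and $1/\min F$ are at most $n$ for both polynomials. Take $X$ from Proposition 4.2. Local controllability for $\nu=1,2$ follows from the inclusion $m^{-1/2}\bar B\subset{\rm co}\,U_1$. Fix $s$ and $\nu\in\{0,1,2\}$, and let $n$ be large.

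*Step 1: a family of costs.* For $\lambda\in\Lambda=[-n,n]^I$, put
$$V_\lambda=\lambda^Th+q^{C_0+5}\,\Pi.$$
Note that $|\lambda^Th|\le C_0n^4q^2\le q^3$. By tameness, there is $C_1\ge6$, independent of $n$ and $\lambda$, such that $\|V_\lambda\|_{C^s}\le q^{C_1}$. Define
$$\kappa=(\tau\eta)^\nu q^{-C_1},\qquad g_\lambda=|u|^2+\kappa V_\lambda\in\mathcal G_s.$$
We claim that
$$\min_{x\in\mathbb Z^k}\lambda^T\chi(x)-\frac1q\ \le\ \frac{G_*(g_\lambda)}\kappa\ \le\ \min_{x\in[q]^k}\lambda^T\chi(x). \tag{6.2}$$
A linear change of time does not affect averages. The right inequality therefore follows from Proposition 4.2(a), with $u=0$.

For the left inequality, take an optimal relaxed solution. Let $\bar u(t)$ and $e(t)$ be the means of $u$ and $|u|^2$ under its relaxed control. After a change of time, $\dot y=\tau^{-1}X(y)+w$ with $w=\bar u/\tau$. For $t\ge1$, put
$$E(t)=\frac1J\int_t^{t+J}\lambda^Th(y)\,dt'+\frac1{J+2}\int_{t-1}^{t+J+1}\Big(\frac e\kappa+q^{C_0+5}\Pi(y)\Big)dt'.$$
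The long run average of $E$ is $G_*(g_\lambda)/\kappa$. It is enough to bound each $E(t)$ from below by the left-hand side of (6.2).

If (4.4) holds on $[t-1,t+J+1]$, this bound follows from (4.5), since $n|I|q^{-4}\le1/q$.

Otherwise the second integral in $E(t)$ is at least $q^5$. This is clear if the condition on $\Pi$ fails. If the condition on $w$ fails, then $\nu\ge1$ and $|\bar u|^\nu\le e$, so Hölder's inequality gives
$$\int_{t-1}^{t+J+1}e\,dt'\ge\frac{(\tau\eta)^\nu}{J+2}\ge\kappa q^5.$$
Thus $E(t)\ge-q^3+q^5/(J+2)\ge0$. The left-hand side of (6.2) is negative because $\chi(0)=0$. This proves (6.2).

*Step 2: a factorization.* Let $(P,c)$ be a formulation of size $r$ that is $\varepsilon$-accurate on $\mathcal G_s$, where
$$\varepsilon\le\varepsilon_n\overset{\rm def}=\kappa/q.$$
The function $\varphi(\xi,\lambda)=c(\xi,g_\lambda)/\kappa$ is affine in each argument. For $x\in[q]^k$, (3.1) and (6.2) give
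$$\sup_{\lambda\in\Lambda}\ \inf_{\xi\in P}\ \{\varphi(\xi,\lambda)-\lambda^T\chi(x)\}\le1/q.$$
Since $\Lambda$ is compact and both sets are convex, the minimax theorem provides $\xi_x\in P$ such that
$$a_x(\lambda)\overset{\rm def}=\lambda^T\chi(x)-\varphi(\xi_x,\lambda)+2/q\ge0\qquad\forall\lambda\in\Lambda. \tag{6.3}$$

Let $F=F_1$ in the linear case and $F=F_2$ in the semidefinite case. For $b\in\{0,1\}^q$, define $\lambda^b\in\Lambda$ by $\lambda^b_{(i,i',v,v')}=F_{ii'}b_vb_{v'}$. With the convention $b_v=0$ for $v\notin[q]$,
$$F(0)+(\lambda^b)^T\chi(x)=F(b_{x_1},\dots,b_{x_k})\ge1/n\qquad\forall x\in\mathbb Z^k.$$
By (3.1) and the left inequality in (6.2),
$$\tilde a_b(\xi)\overset{\rm def}=F(0)+\varphi(\xi,\lambda^b)-2/q\ \ge\ 1/n-4/q\ \ge\ 0\qquad\forall\xi\in P. \tag{6.4}$$
These definitions give the exact identity
$$M_q^F(x,b)=\tilde a_b(\xi_x)+a_x(\lambda^b).$$
Apply Lemma 3.2 to $P$ for the first term. For the transpose of the second term, apply it to the box $\Lambda$, which is defined by $2|I|$ inequalities. The relevant rank of $M_q^F$ is then at most $r+2|I|+2$. Since $k\to\infty$, Lemma 3.3 implies that, for large $n$ and $\varepsilon\le\varepsilon_n$,
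$$r_{\rm lin}(\varepsilon)\ge q^{k-2},\qquad r_{\rm sd}(\varepsilon)\ge q^{k/4-2}. \tag{6.5}$$

*Step 3: the exponents.* By (4.3),
$$\log(1/\varepsilon_n)=(\nu+o(1))\,\ell\log q\quad(\nu=1,2),\qquad \log(1/\varepsilon_n)=(C_1+1)\log q\quad(\nu=0).$$
In all cases $\varepsilon_n\to0$ and $\log\varepsilon_{n+1}/\log\varepsilon_n\to1$. Given a small $\varepsilon$, use (6.5) with the largest $n$ such that $\varepsilon_n\ge\varepsilon$. Both statements of the theorem follow, because $k=(m-2)\ell\to\infty$. $\square$

## 7. Proof of Proposition 4.2

Put $d=m-1\ge2$ and $Q=16q$. Constants $C$ in this section do not depend on $n$.

*Step 1: a cyclic rearrangement of cards.* Take $d$ stacks and $k=(d-1)\ell$ cards, labeled $1,\dots,k$. Each card carries a sign. Initially all signs are positive, each of the first $d-1$ stacks holds $\ell$ cards, and stack $d$ is empty. For distinct stacks $\alpha,\beta$ we allow two moves.

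- The *transfer* $T_{\alpha\beta}$ moves the top card of $\alpha$ onto $\beta$.
- The *exchange* $E_{\alpha\beta}$ interchanges the two top cards and reverses the sign of the one that arrives at $\alpha$.

Their inverses are $T_{\beta\alpha}$ and $E_{\beta\alpha}$.

Two adjacent cards of a stack $\alpha<d$ can be interchanged as follows. Transfer cards to stack $d$ until these two are the top cards of $\alpha$ and $d$, exchange them, and transfer the cards back. Hence each of the first $d-1$ stacks can be permuted arbitrarily. With at most one more transfer, any two given cards can be made top cards simultaneously.

Do this for each pair of cards in turn, undoing the moves after each pair. We obtain a cyclic list of $J$ moves, indexed by $j\in\mathbb Z/J\mathbb Z$, with the following properties.

- The height $\ell_\alpha(j)$ of stack $\alpha$ before move $j$ lies in $[0,\ell]$.
- For all $i\le i'$ there is an index $j(i,i')$ such that, before that move, the cards $i$ and $i'$ are top cards.
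- After $J$ moves, all positions and signs are restored.

The number $J$ depends only on $m$ and $\ell$. Thus $J\le n$ for large $n$ if $\ell(n)$ grows slowly enough.

*Step 2: the moves as maps.* Let $\langle t\rangle=\lfloor t+1/2\rfloor$. The *first digit* of a real number $t$ is $\langle Qt\rangle$, and its *remainder* is $Qt-\langle Qt\rangle$. Its subsequent digits are the digits of the remainder. Put
$$D(\rho)=\{z\in\mathbb R^d:\ |z_\alpha|\le\rho,\ \ |Qz_\alpha-\langle Qz_\alpha\rangle|\le\rho\ \ \forall\alpha\}.$$
For $z\in D(1/3)$, let $a=\langle Qz_\alpha\rangle$ and $a'=\langle Qz_\beta\rangle$. Define
$$\begin{aligned}T_{\alpha\beta}&:(z_\alpha,z_\beta)\mapsto\Big(Qz_\alpha-a,\ \frac{z_\beta+a}Q\Big),\\ E_{\alpha\beta}&:(z_\alpha,z_\beta)\mapsto\Big(z_\alpha-\frac{a+a'}Q,\ z_\beta+\frac{a-a'}Q\Big),\end{aligned} \tag{7.1}$$
with the other coordinates unchanged. The first map deletes the first digit of $z_\alpha$ and places it in front of the digits of $z_\beta$. The second replaces the first digits $(a,a')$ by $(-a',a)$ and keeps the remainders. Let $\Phi_j$ be the map that corresponds to move $j$.

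Say that $z$ *represents $x\in\mathbb Z^k$ at step $j$* if the following holds for every card $i$. If, before move $j$, this card has sign $\sigma$ and occupies position $l$ from the top of stack $\alpha$, then the $l$th digit of $z_\alpha$ is $\sigma x_i$. Every $z$ represents exactly one $x$ at step $j$. By the description of the maps (7.1),
$$z\in D(1/3)\text{ represents }x\text{ at step }j\ \Longrightarrow\ \Phi_j(z)\text{ represents }x\text{ at step }j+1. \tag{7.2}$$

*Step 3: the vector field.* Fix a smooth function $\varrho$ such that $\varrho(t+1)=\varrho(t)+1$ and $\varrho=0$ on $[-1/3,1/3]$. Consider the fields
$$L_\alpha(z)=(\ln Q)\,z_\alpha e_\alpha,\qquad S_{\alpha\beta}(z)=Q^{-1}\varrho(Qz_\alpha)\,e_\beta.$$
On $D(1/3)$, the map $T_{\alpha\beta}$ is obtained by following $-L_\beta$, $S_{\alpha\beta}$, $-S_{\beta\alpha}$, $L_\alpha$, in this order, for unit time each. The map $E_{\alpha\beta}$ is obtained from $S_{\alpha\beta}$, $-S_{\beta\alpha}$, $S_{\alpha\beta}$, which change the first digits as follows:
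$$(a,a')\to(a,a+a')\to(-a',a+a')\to(-a',a).$$
All these paths stay in $[-1,1]^d$.

On $(\mathbb R/J\mathbb Z)\times\mathbb R^d$, with coordinates $(\theta,z)$, define a field by $\dot\theta=1$ and the following rule for $\dot z$. If ${\rm dist}(\theta,\mathbb Z)\le1/4$, then $\dot z=0$. For $\theta\in[j+1/4,j+3/4]$, the three or four fields of move $j$ act successively, multiplied by fixed nonnegative bump functions of $\theta-j$ that have disjoint supports and unit integrals.

Multiply the whole field by a fixed cutoff in $z$ that equals $1$ on $[-2,2]^d$ and is supported in $(-3,3)^d$. Call the result $Z$. This field is tame, and its Lipschitz constant is at most $C\ln Q$. Its time-one map sends $(j,z)$ to $(j+1,\Phi_j(z))$ for $z\in D(1/3)$.

Inside a closed ball in the interior of $Y$, choose disjoint balls $O_n$ with radii proportional to $n^{-2}$. Embed $(\mathbb R/J\mathbb Z)\times[-3,3]^d$ in $O_n$ by the map
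$$(\theta,z)\mapsto\big((4+z_1)\cos(2\pi\theta/J),\ (4+z_1)\sin(2\pi\theta/J),\ z_2,\dots,z_d\big),$$
followed by a similarity with ratio proportional to $n^{-2}$. The derivatives of any fixed order of this embedding and of its inverse grow at most polynomially in $n$. The image $X_n$ of $Z$, extended by zero, is therefore tame. Define
$$X=\sum_{n\ge n_0}\tau(n)X_n.$$
The $C^s$ norm of the $n$th term is at most $q^{C(s)-\sqrt{\ell}}$, so the series converges in every $C^s$. For large $n_0$ we have $|X|\le1/(2m)$. On $O_n$ we have $\tau^{-1}X=X_n$.

*Step 4: the functions $\Pi$ and $h_\iota$.* Choose tame cutoffs with values in $[0,1]$ as follows.

- $c_1(z)=1$ for $|z|_\infty\le1$, and $c_1(z)=0$ for $|z|_\infty\ge3/2$.
- $c_2(\theta)=1$ for ${\rm dist}(\theta,\mathbb Z)\le1/5$, and $c_2(\theta)=0$ for ${\rm dist}(\theta,\mathbb Z)\ge1/4$.
- $c_3(z)=1$ on $D(1/10)$, and $c_3(z)=0$ outside $D(1/5)$. A product of fixed functions of $z_\alpha$ and fixed periodic functions of $Qz_\alpha$ will do.

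Put $\Pi=1-c_1(1-c_2(1-c_3))$, and extend it by $1$ outside the embedded set. Then
$$\Pi<1\ \Longrightarrow\ |z|_\infty<3/2,\ \text{ and }\ z\in D(1/5)\ \text{ if }\ {\rm dist}(\theta,\mathbb Z)\le1/5. \tag{7.3}$$

Let $\omega$ be the $J$-periodic extension of a fixed nonnegative bump with unit integral, supported in $(-1/10,1/10)$. Let $c_4:\mathbb R\to[0,1]$ be a fixed cutoff that equals $1$ on $[-1/3,1/3]$ and is supported in $(-1/2,1/2)$. Take $\iota=(i,i',v,v')$. Suppose that, before move $j(i,i')$, the cards $i,i'$ lie on top of the stacks $\alpha,\alpha'$ with signs $\sigma,\sigma'$. Put
$$h_\iota(\theta,z)=J\,\omega(\theta-j(i,i'))\,c_4(Qz_\alpha-\sigma v)\,c_4(Qz_{\alpha'}-\sigma'v')\,c_1(z), \tag{7.4}$$
and extend it by zero. These functions are tame and bounded by $Cn$.

*Step 5: proof of* (a). Given $x\in[q]^k$, let $z^j$ be the point that represents $x$ at step $j$ and has all other digits equal to zero. Its coordinates and their remainders are finite sums $\sum_{l\ge1}a_lQ^{-l}$ with $|a_l|\le q$. Their absolute values are at most $q/(Q-1)\le1/15$.

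Thus $z^j\in D(1/15)$, $\Phi_j(z^j)=z^{j+1}$, and $z^J=z^0$. The orbit of $Z$ through $(0,z^0)$ is $J$-periodic, and $\Pi$ vanishes on it. Along this orbit, (7.4) reduces to $J\omega(\theta-j(i,i'))\chi_\iota(x)$, whose mean is $\chi_\iota(x)$.

*Step 6: proof of* (b). The function $\Pi$ is constant outside $O_n$, so tameness gives
$$\Big|\frac d{dt}\Pi(y(t))\Big|\le q^{C_2}(1+|w(t)|)$$
with a constant $C_2$. For large $n$ we have $q^{C_2}\eta\le1/4$. If $\Pi(y(t))=1$ at some moment, then $\Pi(y)\ge1/2$ on a subinterval of length $q^{-C_2}/4$. This contradicts (4.4) if $C_0\ge C_2+4$, which we assume. Hence the conclusion of (7.3) holds throughout $[-1,J+1]$.

In the coordinates $(\theta,z)$, the trajectory follows $Z$ with a perturbation of $L^1$ norm at most $\eta'=q^C\eta$. Lifting $\theta$ to $\mathbb R$, we obtain
$$|\theta(t)-\theta(0)-t|\le\eta'. \tag{7.5}$$
Consider the consecutive integers $j=j_0,\dots,j_1$ for which $t_j=j-\theta(0)$ lies in $[-1,J+1]$, and put $z^j=z(t_j)$. By (7.3) and (7.5), $z^j\in D(1/5)$. Since the Lipschitz constant of $Z$ is at most $C\ln Q$, Gronwall's inequality on $[t_j,t_{j+1}]$ gives
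$$|z^{j+1}-\Phi_j(z^j)|\le q^C\eta. \tag{7.6}$$

We next show that these errors are amplified by at most $Q^\ell$, regardless of the number of moves. Let $\Phi_j^\circ$ be the affine map given by (7.1) with $a,a'$ frozen at their values for $z^j$. Define
$$\bar z^{j_0}=z^{j_0},\qquad \bar z^{j+1}=\Phi_j^\circ(\bar z^j).$$
For $j<j'$, the linear part of $\Phi^\circ_{j'-1}\circ\dots\circ\Phi_j^\circ$ is diagonal, with entries $Q^{\ell_\alpha(j)-\ell_\alpha(j')}\le Q^\ell$. By (7.6) and (4.3), for large $n$,
$$|\bar z^j-z^j|\le(J+2)\,Q^\ell q^C\eta=(J+2)\,q^CQ^{-\sqrt\ell}\le\frac1{10Q}.$$
So $\bar z^j$ belongs to $D(1/3)$ and has the same first digits as $z^j$. It follows that $\bar z^{j+1}=\Phi_j(\bar z^j)$. By (7.2), all the points $\bar z^j$ represent one and the same $x\in\mathbb Z^k$ at their respective steps.

Fix $\iota=(i,i',v,v')$, and let $t\in[0,J]$ satisfy $\omega(\theta(t)-j(i,i'))\ne0$. Then $|t-t_j|\le1/10+\eta'$ for some $j\in[j_0,j_1]$ congruent to $j(i,i')$ modulo $J$. Between $t$ and $t_j$, the variable $\theta$ stays within $1/4$ of $j$, so $|z(t)-z^j|\le\eta'$. Each $Qz_\alpha(t)$ is therefore within $1/3$ of the first digit of $\bar z^j_\alpha$, and $c_1(z(t))=1$. We conclude that
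$$h_\iota(y(t))=J\,\omega(\theta(t)-j(i,i'))\,\chi_\iota(x)\qquad\forall t\in[0,J].$$
By (7.5), the integral of $\omega(\theta(t)-j(i,i'))$ over $[0,J]$ differs from $1$ by at most $CJ\eta'\le q^{-4}$. This proves (4.5). $\square$

## 8. Proofs for section 5

Constants $C$ now depend only on $m,L,R,r_0$. We use the familiar smoothing of subsolutions by convolution, with a positive kernel that the grid integrates exactly.

**Lemma 8.1.** *The following statements hold for large $N$.*

(i) *There is $\psi\in T_N$ such that $|\psi'|\le R$ everywhere and*
$$\min_YH(\psi'(y),y)\ge G_*-CN^{-1}\log N.$$

(ii) *Let $\psi\in T_{2N}$ and $|\psi'|\le R'$ on $\mathcal Z_N$. Then the function $\tilde\psi$ defined in (8.2) below satisfies*
$$\min_YH(\tilde\psi'(y),y)\ge\min_{Y_N}H(\psi'(y),y)-C(1+R')N^{-1}\log N.$$

*Proof.* Put $l=\log_2N$ and $M=\lfloor N/l\rfloor$. Define
$$K_1(t)=c_N\Big(\frac{\sin(Mt/2)}{M\sin(t/2)}\Big)^{2l},\qquad K(z)=\prod_{i=1}^mK_1(z_i),$$
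where $c_N$ makes the mean of $K_1$ equal to $1$. The function $K_1$ is a nonnegative trigonometric polynomial of degree less than $N$. Its Fourier coefficients are at most $1$ in modulus, so $c_N=K_1(0)\le2N$. For $2\pi/M\le|t|\le\pi$, it follows that $K_1(t)\le2N4^{-l}=2/N$.

For each $y$, the function $K(y-\cdot)$ is a product probability density with respect to the normalized Lebesgue measure, and also with respect to the uniform measure on $\mathcal Z_N$. In both cases the mass outside the ball of radius $\delta=2\pi\sqrt m/M$ about $y$ is at most $2m/N$. Put $\vartheta=1-\delta/r_0$, which is at least $2/3$ for large $N$. By convexity,
$$\vartheta Y+\delta\bar B\subset Y. \tag{8.1}$$

The function $H$ is concave in $p$. For $|p|\le R'$, it is bounded by $L(1+R')$ and is Lipschitz in $y$ with the same constant. Jensen's inequality therefore gives the following principle. Let $y\in Y$, and let $p$ be a random vector with $|p|\le R'$. Suppose that, with probability at least $1-2m/N$, we have $H(p,y')\ge\mu$ for some $y'\in Y$ with $|y'-y|\le C\delta$. Then
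$$H(\mathbb Ep,y)\ge\mu-C(1+R')N^{-1}\log N.$$

(i) By Assumption 1, there is $\psi_0$ with $|\psi_0'|\le R$ on $Y$ and $\min_YH(\psi_0'(y),y)\ge G_*-1/N$. The function $\psi_1(z)=\vartheta^{-1}\psi_0(\vartheta z)$ is $R$-Lipschitz on $\vartheta^{-1}Y$. This set has diameter less than $\pi$, so $\psi_1$ extends to an $R$-Lipschitz function on the torus. Put $\psi=K*\psi_1$.

If $y\in Y$ and $|z-y|\le\delta$, then (8.1) shows that $\vartheta z$ is interior to $Y$. Moreover, $\psi_1'(z)=\psi_0'(\vartheta z)$ and $|\vartheta z-y|\le C\delta$. Apply the principle to $p=\psi_1'(z)$, where $z$ has density $K(y-\cdot)$.

(ii) Define
$$\tilde\psi(y)=\vartheta^{-1}(K*\psi)(\vartheta y). \tag{8.2}$$
The function $K(\vartheta y-\cdot)\psi'(\cdot)$ has degree less than $4N$ in each variable. Its mean over the torus equals its mean over the grid, so
$$\tilde\psi'(y)=\frac1{|\mathcal Z_N|}\sum_{z\in\mathcal Z_N}K(\vartheta y-z)\,\psi'(z).$$
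For $y\in Y$, the grid points within $\delta$ of $\vartheta y$ belong to $Y_N$ by (8.1), and they lie within $C\delta$ of $y$. The principle applies again. $\square$

**Proof of Theorem 5.1.** The function in Lemma 8.1(i) is feasible in (5.2), so $G^N\ge G_*-CN^{-1}\log N$. For the opposite estimate, apply Lemma 8.1(ii), with $R'=\sqrt mR$, to a solution of (5.2), and use (2.3). The problem (5.1) has at most $(|U|+2m)(4N)^m$ inequalities, and the cost occurs only in its objective. $\square$

**Proof of Theorem 5.3.** We parametrize dual functions by a box and apply the Frank–Wolfe method (see [13]). The combination of a multiscale decomposition with a first-order method follows an idea used for network flows in [20].

Fix an even smooth cutoff $\varsigma$ that equals $1$ on $[-1,1]^m$ and is supported in $(-2,2)^m$. Let $\mathcal B$ be the box of all maps $v:\mathcal Z_N\to[-R,R]^m$. For $v\in\mathcal B$, define
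$$\hat v(a)=\frac1{|\mathcal Z_N|}\sum_{z}v(z)e^{-ia^Tz},\qquad \psi_v(y)=\sum_{a\in\mathbb Z^m\setminus\{0\}}\varsigma(a/N)\,\frac{a^T\hat v(a)}{i|a|^2}\,e^{ia^Ty}.$$
Then $\psi_v\in T_{2N}$. If $v$ is the restriction to the grid of $\psi'$, where $\psi\in T_N$, then $\psi_v'=\psi'$.

We claim that
$$|\psi_v'|\le R'\overset{\rm def}=C\log N\qquad\forall v\in\mathcal B. \tag{8.3}$$
The matrix function $A(a)=(\varsigma(a)-\varsigma(2a))aa^T/|a|^2$ is smooth and compactly supported. By telescoping,
$$\psi_v'(y)=\sum_{j=0}^{\log_2N}\frac1{|\mathcal Z_N|}\sum_zA_j(y-z)v(z),\qquad A_j(y)=\sum_{a\in\mathbb Z^m}A(2^{-j}a)e^{ia^Ty}.$$
Poisson summation gives
$$|A_j(y)|\le C2^{jm}\sum_{a\in\mathbb Z^m}(1+2^j|y+2\pi a|)^{-m-1}.$$
Since $2^j\le N$, the grid mean of $|A_j(y-\cdot)|$ is at most $C$. This proves (8.3).

Choose $N$ of the order $\varepsilon^{-1}\log^2\varepsilon^{-1}$, so large that both error terms in Lemma 8.1 are at most $\varepsilon/4$. Put $\beta=4\varepsilon^{-1}\ln(|U||\mathcal Z_N|)$ and
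$$\Psi(v)=-\frac1\beta\ln\sum_{U\times Y_N}\exp\big(-\beta\,[\,g(u,y)+\psi_v'(y)^Tf(u,y)\,]\big).$$
This function is concave, and
$$0\le\min_{Y_N}H(\psi_v'(y),y)-\Psi(v)\le\varepsilon/4.$$
By Lemma 8.1(i), $\max_{\mathcal B}\Psi\ge G_*-\varepsilon/2$. Along a segment in $\mathcal B$ parametrized by $[0,1]$, the second derivative of $\Psi$ equals $-\beta$ times a variance. By (8.3), it is at least $-\Gamma$, where $\Gamma=4\beta L^2R'^2$.

Start from $v_0=0$. Let $\bar v_t$ maximize the linear function $\Psi'(v_t)^Tv$ over $\mathcal B$, and put
$$v_{t+1}=(1-\alpha_t)v_t+\alpha_t\bar v_t,\qquad \alpha_t=\frac2{t+2}.$$
The errors $E_t=\max_{\mathcal B}\Psi-\Psi(v_t)$ satisfy $E_{t+1}\le(1-\alpha_t)E_t+\alpha_t^2\Gamma/2$. By induction, $E_t\le2\Gamma/(t+2)$ for $t\ge1$. Thus $E_t\le\varepsilon/4$ after $\widetilde O(\varepsilon^{-2})$ iterations.

The map $v\mapsto\psi_v'|_{\mathcal Z_N}$ and its adjoint are evaluated by fast Fourier transforms, and $\bar v_t$ is found by taking signs. One iteration therefore needs $\widetilde O(|U|N^m)$ operations and memory.

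For the last iterate $v$, put $\mu=\min_{Y_N}H(\psi_v'(y),y)$, and obtain $\tilde\psi$ from $\psi_v$ by (8.2). Then $\mu\ge G_*-3\varepsilon/4$. Lemma 8.1(ii) and (2.3) give
$$G_*\ \ge\ \min_YH(\tilde\psi'(y),y)\ \ge\ \mu-\varepsilon/4\ \ge\ G_*-\varepsilon,$$
which proves both estimates of the theorem. $\square$
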